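# A Percolation Threshold for Cluster Drift in Hierarchical Federated Learning with Partial Worker Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical federated learning (HFL), randomly formed clusters have nearly equal gradients at any fixed model. The trained model, however, depends on the grouping. We ask how long the clusters stay alike at that model under partial worker participation, and find a percolation threshold. Suppose each cluster has $N$ workers and samples $s$ of them per master round. For any fixed fraction below one of the first $N/(s(2s-1))$ master rounds, the squared cluster-master divergence stays of order $1/N$, for all smooth non-convex losses and in every dimension. With two clusters this threshold is exact: beyond it, after a lag logarithmic in $N$, the worst-case divergence jumps to order $1/s^2$. For more clusters we locate the threshold within a factor of three. The jump also appears in the convergence rate. Under a Lipschitz Hessian, cluster drift is of fourth order in the step size before the threshold and of second order after it. The protection requires interchangeable clusters. Giving two clusters different sampling sizes shortens it from order $N/s^2$ rounds to order $\sqrt N/s$.

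## 1 INTRODUCTION

Federated learning minimizes an average of $m$ worker losses,

$$f(x)=\frac1m\sum_{j=1}^mF_j(x).\tag{1}$$

In HFL, the workers form $M$ clusters. Each cluster aggregates its own workers frequently, and a master aggregates the clusters occasionally. Between master aggregations, the cluster models drift apart at a speed set by the differences between their gradients.

Jiang and Zhu [2024] analyze HFL with partial worker participation (PWP) and three learning rates. They show that the extra error caused by sampling scales with the short cluster period. Their cluster drift term still scales with the long master period. It is proportional to a bound $\epsilon^2$ on the cluster-master divergence at *every* model, and it is the same under full and partial participation. They also suggest that each cluster choose its own sampling ratio.

The natural way to make the divergence small is to group the workers at random. If worker gradients differ from $\nabla f$ by at most $\zeta$, random clusters of size $N$ have expected squared divergence at most $\zeta^2/N$ at any fixed model [Wang et al., 2022, Lemma 1]. This controls neither $\epsilon^2$ nor the divergence at the iterates, which depend on the grouping. Under PWP that dependence builds up slowly, so we ask:

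> *For how many master rounds does partial participation keep randomly formed clusters alike at the model being trained?*

One might count the workers seen so far. If a fraction $\phi$ has been sampled, the divergence is $O(\zeta^2(1/N+\phi^2))$. This guarantees the level $\zeta^2/N$ only until about $\sqrt N$ workers per cluster have been used.

The true answer is much longer. Master aggregation forgets which cluster sent which update, so the model can learn only which workers were sampled *together*. These fragments say little about the grouping until their overlaps join them into a giant component.

**Table 1: Squared cluster-master divergence.** Here $\phi_t=\min\{1,st/N\}$ and $t_-=N/(s(2s-1))$. We have $t_+=t_-$ for $M=2$ and $t_+\le3t_-$ always. Lower bounds hold after the lag in Theorem 3.

| Result | Where it is measured | Worst-case order |
|---|---|---|
| Jiang and Zhu [2024] | supremum over models | $\epsilon^2$, possibly $\zeta^2$ for every grouping |
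| Wang et al. [2022] | a fixed model | $\zeta^2/N$ |
| Theorem 1 | iterate $t\le(1-\delta)t_-$ | $\zeta^2/N$ |
| Theorems 1, 3 | iterate $t\ge(1+\delta)t_+$ | $\zeta^2(1/N+\phi_t^2)$ |
| Theorem 4 | any iterate, unequal sampling sizes | $\zeta^2(1/N+\phi_t^2)$ |

Our contributions are the following.

1. We prove that the divergence keeps its initial order up to a percolation threshold, which we determine exactly for two clusters.
2. We derive convergence bounds that need no assumption on the cluster-master divergence and in which PWP reduces the cluster drift term itself.
3. We give matching lower bounds on the divergence and on the drift it causes.
4. We show that individual sampling sizes destroy the threshold.

## 2 RELATED WORKS

**HFL.** We study the algorithm of Jiang and Zhu [2024]. Wang et al. [2022] introduced the two-level divergences and studied random grouping under full participation. Their random-grouping rate uses the fixed-model value of the divergence throughout training. Full participation is the degenerate case $t_-<1$ of our setting, in which there is no protected period. Fang et al. [2024] remove drift by adding control variates, whereas we leave the algorithm unchanged.

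**Drift of local methods.** Yuan and Ma [2020] and Glasgow et al. [2022] show that third-order smoothness reduces the bias caused by gradient noise. We borrow the piecewise quadratic source of bias from the latter. The bias caused by unequal quadratics is studied by Charles and Konečný [2021]. Patel et al. [2026] give nearly tight convex rates under second-order heterogeneity. In these works heterogeneity is an input to the analysis. Here its growth is the object of study.

**Adaptivity.** Dependence of queries on a random sample is the subject of adaptive data analysis [Dwork et al., 2015]. Our hard instances use the packing idea of Feldman [2016] and the idea of storing past samples in the iterate [Schliserman et al., 2024, Livni, 2024]. The closest phenomenon we know is the overfitting of multi-pass SGD after its first epoch [Vansover-Hager et al., 2025]. Our transition has a different cause and occurs after about a $1/s$ fraction of an epoch.

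**Percolation.** The giant component threshold of uniform random hypergraphs is due to Schmidt-Pruzan and Shamir [1985]. We prove the variants we need by standard exploration arguments. Exchanging two labels on a component is the classical Kempe switch. Polyanskiy and Wu [2020] bound information by percolation in reconstruction problems.

## 3 HFL SETUP

Let $m=MN$ with $M\ge2$. The losses and the initial model $\bar x^0$ are fixed first. The workers are then split uniformly at random, once, into clusters $\mathcal V_1,\dots,\mathcal V_M$ of size $N$. Write $f_i=\frac1N\sum_{j\in\mathcal V_i}F_j$.

In master round $t$, each cluster starts from $\bar x^t$ and performs $\omega\ge2$ cluster rounds of the following form.

1. The cluster draws $k\le N$ of its workers uniformly, either with replacement (Strategy 1) or without (Strategy 2). Samples are independent across clusters and cluster rounds.
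2. For each draw, the worker takes $I$ SGD steps of size $\eta$ from the cluster model, using fresh data.
3. The cluster model moves by $\eta_c$ times the mean worker displacement.

The master then moves by $\eta_g$ times the mean cluster displacement. Put

$$G=\omega I,\qquad s=k\omega,\qquad \alpha=\eta\eta_cG,\qquad\gamma=\eta_g\alpha .$$

A *query* is a point at which a worker evaluates a gradient. A *cohort* is the set of workers drawn by one cluster in one master round. We study the divergence at the iterate,

$$D_t=\mathbb E\,\frac1M\sum_{i=1}^M\|\nabla f_i(\bar x^t)-\nabla f(\bar x^t)\|^2,$$

where the expectation includes the grouping. Define

$$\phi_t=\min\Big\{1,\frac{st}N\Big\},\qquad t_-=\frac N{s(2s-1)},\qquad t_+=\begin{cases}t_-,&M=2,\\ N/(s(s-1)),&M\ge3.\end{cases}$$

Fix a margin $\delta\in(0,1)$ and set

$$\rho_t=\begin{cases}1/N,&t\le(1-\delta)t_-,\\ 1/N+\phi_t^2,&\text{otherwise.}\end{cases}$$

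Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $\delta$. All results hold for both sampling strategies.

## 4 CONVERGENCE ANALYSIS

**Assumption 1** (Smoothness). Each $\nabla F_j$ is $L$-Lipschitz, and $\Delta=f(\bar x^0)-\inf f<\infty$.

**Assumption 2** (Gradient Noise). Stochastic gradients are unbiased, with variance at most $\sigma^2$.

**Assumption 3** (Global Divergence). $\|\nabla F_j(x)-\nabla f(x)\|\le\zeta$ for all $j$ and $x$.

**Assumption 4** (Lipschitz Hessian, used only where stated). Each $\nabla^2F_j$ is $L_2$-Lipschitz.

### 4.1 UPPER BOUNDS

**Theorem 1.** *Under Assumption 3, for all learning rates and all $t$, we have $D_t\le C\zeta^2\rho_t$.*

*Proof.* See Appendix C. Take two clusters and connect the workers that they drew in the same master round. Exchanging the two cluster labels on a connected component leaves the master trajectory unchanged. Below the threshold the components are small, and their labels behave like independent signs even after conditioning on the iterate. ☐

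For convergence we require, with a small absolute constant $c_0$,

$$L\max\{\eta I,\alpha,\gamma\}\le c_0.\tag{2}$$

Let $\nu=\zeta^2+\sigma^2/I$ and $\mathcal E_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2$. Collect the usual optimization, variance and worker drift terms in

$$\Phi_0=\frac\Delta{\gamma T}+\frac{\gamma L\nu}{Ms}+\Phi_w,\qquad \Phi_w=\eta^2L^2\big((I-1)^2\zeta^2+(I-1)\sigma^2\big).$$

**Theorem 2.** *Under Assumptions 1–3 and (2),*

$$\mathcal E_T\le C\Big[\Phi_0+\alpha^2L^2\zeta^2\rho_T+\alpha^2L^2\frac\nu s\Big].\tag{3}$$

*If Assumption 4 also holds, then*

$$\mathcal E_T\le C\Big[\Phi_0+\alpha^2L^2\zeta^2\rho_T^2+\alpha^2(\alpha^2+\gamma^2)(L^4\nu+L_2^2\nu^2)\Big].\tag{4}$$

*Proof.* See Appendix D. For (4), the leading bias is the covariance across clusters of Hessians and gradients. The label exchange controls both factors. ☐

**Remark 1.** The cluster drift term of Jiang and Zhu [2024, Theorem 2] is $\alpha^2L^2\epsilon^2$. In the instances of Appendix E, $\epsilon$ is of order $\zeta$ for every grouping. Bound (3) replaces $\epsilon^2$ by $\zeta^2\rho_T+\nu/s$. Below the threshold, (4) replaces it by $\zeta^2/N^2$, up to fourth-order terms.

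### 4.2 LOWER BOUNDS

Step $h$ of cluster round $\tau$ of master round $r$ has *elapsed time* $\gamma r+\eta\eta_cI\tau+\eta h$, with all indices starting at zero. Let $\vartheta$ be the minimum of $\eta$, $\eta\eta_c$, $\eta\eta_c\eta_g$ and all distances between elapsed times in different master rounds. Call the learning rates *non-resonant* if $\vartheta>0$.

If $\eta_c,\eta_g\ge1$, then $\vartheta=\eta$. For any $\eta$ and $\eta_c$, only countably many values of $\eta_g$ are resonant.

**Theorem 3.** *Let the learning rates be non-resonant and satisfy (2). Let $t_0\ge(1+\delta)t_+$ be an integer. There are instances A and B, in dimension $O(m^2t_0)$, that satisfy Assumptions 1–3 with $\sigma=0$ and $\Delta\le\zeta^2/L$. Instance B also satisfies Assumption 4 with $L_2=L^2/\zeta$. For every*

$$t\ge t_0+\frac C{\gamma L}\log\frac{mt_0}{\vartheta L},\tag{5}$$

*both instances have $D_t\ge c\zeta^2\phi_{t_0}^2$, and*

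$$\mathbb E\|\nabla f(\bar x^t)\|^2\ge\begin{cases}c\,\alpha^2L^2\zeta^2\phi_{t_0}^2&\text{on A},\\ c\,\alpha^2L^2\zeta^2\phi_{t_0}^4&\text{on B}.\end{cases}$$

*Proof.* See Appendix E. The losses record the cohorts in tiny coordinates of the model. The record selects a direction of escape from a local maximum. That direction leads to a well in which the workers of a giant component pull together. ☐

**Remark 2.** Linear losses already give $D_t\ge c\zeta^2/N$. Theorem 1 is therefore tight on both sides of the window $[t_-,t_+]$, up to the lag in (5). The terms involving $\phi_T$ in (3) and (4) are tight in the same sense. Since $\phi_{t_+}\ge1/(2s)$, the divergence jumps by a factor of order $N/s^2$.

Under smoothness alone, the term $\nu/s$ in (3) hides this jump. With a Lipschitz Hessian, it is visible in the optimization error.

**Corollary 1.** *Fix $M,k,\omega$, let $I=1$ and $\sigma=0$, and fix non-resonant learning rates satisfying (2), $\gamma\le\alpha$ and $\gamma L\le M(\alpha L)^4$. Let $T=\lceil\lambda t_-\rceil$. For all sufficiently large $N$, the supremum of $\mathcal E_T$ over instances satisfying Assumptions 1–4 with $L_2=L^2/\zeta$ and $\Delta\le\zeta^2/L$ is*

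$$O\big((\alpha L)^4\zeta^2\big)\ \text{ if }0<\lambda<1,\qquad\Theta\big((\alpha L)^2\zeta^2\big)\ \text{ if }\lambda>t_+/t_-.$$

*The constants depend only on $\lambda$ and $s$. For $M=2$, the critical value is exactly $\lambda=1$.*

*Proof.* For the upper bounds, let $N\to\infty$ in (4), taking $\delta<1-\lambda$ in the first case. For the lower bound, choose $\delta$ with $(1+\delta)t_+<\lambda t_-$ and use instance B with $t_0=\lceil(1+\delta)t_+\rceil$. The lag is $O(\log N)=o(T)$, so Theorem 3 covers a constant fraction of the rounds. ☐

### 4.3 INDIVIDUAL SAMPLING SIZES

**Theorem 4.** *Let $M=2$, and let the clusters use sampling sizes $k_1<k_2$. Put $s=k_2\omega$ and suppose $s\le\sqrt N$. Under Assumption 3, $D_t\le C\zeta^2(1/N+\phi_t^2)$. The conclusions of Theorem 3 hold for every $t_0\ge1$.*

*Proof.* See Appendix E.4. The size of a cohort now reveals its cluster, so no overlaps are needed. ☐

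**Remark 3.** Start with equal sampling sizes and let one cluster draw one worker *fewer* per cluster round. Less data is touched. Yet, up to the lag, the number of rounds for which $D_t=O(\zeta^2/N)$ is guaranteed falls from order $N/s^2$ to its square root.

## 5 DISCUSSION

**More Clusters:** For $M\ge3$, our upper bound exchanges only two labels at a time. Our lower bound ignores the fact that simultaneous cohorts belong to different clusters. The exact threshold within $[t_-,t_+]$ remains open.

**Scope of the Lower Bounds:** The hard instances are artificial and depend on the learning rates and on $t_0$. They bound late iterates and time averages, and make no claim about the best iterate. We report no experiments and do not claim that practical models exhibit the jump.

**Non-Random Clusters:** Geographic clusters may differ from the start. Individual sampling sizes can then reduce variance, as Jiang and Zhu [2024] suggest. The cost identified in Theorem 4 concerns clusters that start out interchangeable.

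## 6 CONCLUSION

Under partial participation, randomly formed clusters remain alike at the trained model until the sampled cohorts percolate. We determined this time exactly for two clusters and within a factor of three in general, and matched the resulting cluster drift from above and below.

## References

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton. Hierarchical federated learning with multi-timescale gradient correction. arXiv:2409.18448, 2024.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

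X. Jiang and H. Zhu. On the convergence of hierarchical federated learning with partial worker participation. *UAI*, 2024.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint, 2024.

J. Schmidt-Pruzan and E. Shamir. Component structure in the evolution of random hypergraphs. *Combinatorica*, 1985.

S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

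J. Wang, S. Wang, R.-R. Chen, and M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. *AAAI*, 2022.

H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020.

## A NOTATION TABLE

In the appendices, "round" means master round.

| Symbol | Meaning |
|---|---|
| $M$, $N$ | number and size of clusters |
| $s=k\omega$ | draws per cluster per round |
| $\alpha$, $\gamma$ | total cluster step and master step in a round |
| $\mathcal H_t$ | anonymous history: for each round $r<t$, the unordered collection of its $M$ cohorts |

## B PRELIMINARY OF PROOF

Condition on the grouping and consider $a\in\{1,2\}$ specified clusters. For each round $r<t$, connect all workers drawn in that round by these clusters. The connected components among the workers drawn at least once are called *$a$-blocks*. Put $d=as-1$.

We explore the block of a round as follows. *Open* that round, revealing its draws, and put its workers in a queue. Repeatedly remove a worker from the queue and *test* each unopened round for that worker. If the round contains the worker, open it and enqueue its new workers. At every stage the unopened rounds are independent, and each is conditioned only on avoiding the workers for which it has been tested.

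**Lemma 1** (Subcritical Blocks). *Let $a=2$ and $1\le t\le(1-\delta)t_-$. The number $R$ of rounds in the block of a given round satisfies $\mathbb ER^4\le C$.*

*Proof.* The first round contributes at most $d+1$ workers, and every later one contributes at most $d$. If $R>r$, then at least $r$ tests succeed for the first $1+rd$ workers. By symmetry among the untested workers of a cluster, each of these tests succeeds with conditional probability at most $s/(N-rd)$.

For $r\le\delta t/2$ we have $rd\le\delta N/2$. The number of successes is then dominated by a binomial variable with mean at most

$$\frac{(1+rd)ts}{N-rd}\le(r+1)\frac{1-\delta}{1-\delta/2}\le(r+1)(1-\delta/2).$$

Chernoff's bound gives $\mathbb P(R>r)\le Ce^{-cr}$ in this range. Since $R\le t$, monotonicity extends the bound to all $r$, with different constants. ☐

**Lemma 2** (Giant Block). *If $tsd\ge(1+\delta)N$, the largest $a$-block has expected size at least $cN\phi_t$.*

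*Proof.* A sample without replacement can be coupled to contain a sample with replacement of the same size. It therefore suffices to treat Strategy 1.

Let $\varepsilon=\delta/100$. One cohort has expected size at least $\frac12\min\{s,N\}$, so we may assume $s\le\varepsilon^2N$ and $t\ge2/\varepsilon$. Explore from round $0$. Stop with *success* once $\varepsilon^2N$ workers have been found or $\lceil\varepsilon t\rceil$ rounds have been opened.

When a test opens a round, set aside the first draw that matches the tested worker. Each of the other $d$ draws repeats a known worker with conditional probability at most $(\varepsilon^2N+2s)/N\le3\varepsilon^2$. Call the round *good* if it brings at least $(1-\varepsilon)d$ new workers. By Markov's inequality, this has conditional probability at least $1-3\varepsilon$. The same holds for round $0$.

Before stopping, each processed worker is tested against at least $(1-\varepsilon)t$ rounds. Each test opens a good round with conditional probability at least

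$$\big(1-(1-1/N)^s\big)(1-3\varepsilon)\ge(1-4\varepsilon)s/N.$$

Until stopping, the good rounds therefore dominate a Galton–Watson process with binomial offspring of mean

$$\mu\ge(1-6\varepsilon)\,tsd/N\ge1+\delta/2.$$

Its generating function at $1/\mu$ is at most $e^{1-\mu}\le1/\mu$. It thus survives with probability at least $1-1/\mu\ge\delta/3$, and success has probability at least $(1-3\varepsilon)\delta/3$.

By Markov's inequality, the probability of opening at least $\lceil\varepsilon t\rceil/2$ rounds that are not good is at most $6\varepsilon$. So with probability at least $\delta/4$, the block has at least $\min\{\varepsilon^2N,(1-\varepsilon)d\varepsilon t/2\}$ workers. Finally, $d\ge s/2$. ☐

## C PROOF OF THEOREM 1

Let $\ell_i^r$ be the ordered list of the $s$ draws of cluster $i$ in round $r$. Draw the SGD data in advance, for every worker, round, list position and local step. Let $\mathcal G$ be generated by these data, by $\mathcal V_3,\dots,\mathcal V_M$ and their lists, and by the *unordered* pairs $\{\ell_1^r,\ell_2^r\}$ for $r<t$.

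A cluster's update depends only on the master model, its list and the data. The master treats all updates symmetrically. By induction, $\bar x^t$ is $\mathcal G$-measurable.

**Lemma 3** (Label Exchange). *There is a $\mathcal G$-measurable $\Lambda\ge0$ with $\mathbb E\Lambda^2\le C\rho_t^2$ such that, for all $\mathcal G$-measurable vectors $d_j$ of norm at most one,*

$$\mathbb E\Big[\Big\|\frac1N\sum_{j\in\mathcal V_1}d_j-\frac1N\sum_{j\in\mathcal V_2}d_j\Big\|^2\ \Big|\ \mathcal G\Big]\le\Lambda.\tag{6}$$

*Proof.* Given $\mathcal G$, the set $\mathcal V_1$ is uniform among the $N$-subsets of $\mathcal V_1\cup\mathcal V_2$ that separate the two lists of every round. This is because all such subsets give the observed lists the same likelihood.

Fixing the cluster of one worker in a 2-block $K$ fixes the clusters of all its workers. So $\mathcal G$ determines two sides $K^+,K^-$, where $K^+$ contains the smallest index. Let $\xi_K=1$ if $K^+\subseteq\mathcal V_1$, and $\xi_K=-1$ otherwise.

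Let $U$ be the set of undrawn workers in the two clusters. Let $q=|U|$, and let $\bar d$ be the mean of $d_j$ over $U$, or zero if $U$ is empty. Define

$$S=\sum_K\xi_K(|K^+|-|K^-|),\qquad p_K=\sum_{j\in K^+}(d_j-\bar d)-\sum_{j\in K^-}(d_j-\bar d).$$

Given also the signs, $\mathcal V_1\cap U$ is a uniform subset of $U$ of size $(q-S)/2\le N$. Hence $\sum_{\mathcal V_1}d_j-\sum_{\mathcal V_2}d_j$ has conditional mean $X=\sum_K\xi_Kp_K$ and conditional variance at most $4N$. The left side of (6) is at most

$$\frac4N+\frac{\mathbb E[\|X\|^2\mid\mathcal G]}{N^2}.\tag{7}$$

Since $\|p_K\|\le2|K|$ and $\sum_K|K|\le2N\phi_t$, we may always take $\Lambda=4/N+16\phi_t^2$.

Now let $1\le t\le(1-\delta)t_-$, and put $Y=\sum_K|K|^2$. At most $2st\le2N/3$ workers have been drawn, so $q-|S|\ge2N/3$ for every sign vector. The conditional probability of a sign vector is proportional to $W(S)=\binom q{(q-S)/2}$. For $S\ge0$ in this range,

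$$\frac{W(S+2)}{W(S)}=\Big(1+\frac{2S+2}{q-S}\Big)^{-1}\ge\exp\Big(-\frac{(S+2)^2-S^2}N\Big).$$

Thus $W(S)\ge e^{-S^2/N}\max W$.

Write $\mathbb E_0$ for expectation under independent fair signs. Since $\mathbb E_0S^2\le Y$, Jensen's inequality gives $\mathbb E_0W(S)\ge e^{-Y/N}\max W$. The true law of the signs therefore has density at most $e^{Y/N}$ with respect to fair signs.

For a standard Gaussian vector $Z$,

$$\mathbb E_0\,e^{\|X\|^2/(16Y)}=\mathbb E_Z\mathbb E_0\,e^{\langle Z,X\rangle/\sqrt{8Y}}\le\mathbb E_Z\,e^{\sum_K\langle Z,p_K\rangle^2/(16Y)}\le\mathbb E\,e^{Z_1^2/4}=\sqrt2.$$

The last inequality uses convexity and $\sum_K\|p_K\|^2\le4Y$. Changing measure and applying Jensen's inequality gives

$$\mathbb E[\|X\|^2\mid\mathcal G]\le16Y(1+Y/N).$$

We take $\Lambda=4/N+16Y(1+Y/N)/N^2$.

Let $R_r$ be the number of rounds in the block of round $r$. A block with $R$ rounds has at most $2sR$ workers, so $Y\le4s^2\sum_{r<t}R_r$. Minkowski's inequality, Lemma 1 and $s^2t\le N$ give $\mathbb EY^4\le CN^4$. Hence $\mathbb E\Lambda^2\le C/N^2$. ☐

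For vectors $a_i,b_i$ with means $\bar a,\bar b$,

$$\frac1M\sum_i\langle a_i-\bar a,b_i-\bar b\rangle=\frac1{2M^2}\sum_{i,i'}\langle a_i-a_{i'},b_i-b_{i'}\rangle.\tag{8}$$

Use this with $a_i=b_i=\nabla f_i(\bar x^t)$. Applying Lemma 3 to each pair of clusters, with $d_j=(\nabla F_j-\nabla f)(\bar x^t)/\zeta$, proves Theorem 1. ☐

## D PROOF OF THEOREM 2

Fix a round $t$, and let $\mathbb E_t$ condition on the grouping and the past. Write $x=\bar x^t$, $g=\nabla f(x)$, $g_i=\nabla f_i(x)$ and $\mathcal D=\frac1M\sum_i\|g_i-g\|^2\le\zeta^2$.

Let $\operatorname{av}$ denote $\mathbb E_t$ of the average over all queries of the round. For a query $y$, let $j$ be its worker, $i$ its cluster, and $z$ the cluster model from which the worker started. Set

$$Q=\operatorname{av}\|y-x\|^2,\qquad Q_c=\operatorname{av}\|z-x\|^2,\qquad Q_w=\operatorname{av}\|y-z\|^2.$$

Constants here are absolute until Theorem 1 or Lemma 3 is used.

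### D.1 SMOOTH LOSSES

Split each stochastic gradient into $g_i$, the sampling error $\nabla F_j(x)-g_i$, the SGD noise, and $\nabla F_j(y)-\nabla F_j(x)$. The mean sampling error of a cluster round is centered, has variance at most $\zeta^2/k$, and is independent across cluster rounds. The SGD noises are martingale differences. Summing the updates gives

$$Q_c\le C\alpha^2\big(\|g\|^2+\mathcal D+\nu/s+L^2Q\big),$$

$$L^2Q_w\le C\Phi_w+C\eta^2L^2(I-1)^2\big(\|g\|^2+L^2Q\big).$$

Since $Q\le2Q_c+2Q_w$, condition (2) lets us absorb the terms containing $Q$:

$$L^2Q\le C\big(c_0^2\|g\|^2+\alpha^2L^2(\mathcal D+\nu/s)+\Phi_w\big).\tag{9}$$

In particular $L^2Q\le C(\|g\|^2+\nu)$. Substituting this back,

$$Q_c\le C\alpha^2(\|g\|^2+\nu),\qquad L^2Q_w\le C(c_0^2\|g\|^2+\Phi_w).\tag{10}$$

The master step is $-\gamma(g+\text{noise}+e)$. The noise is centered with second moment at most $2\nu/(Ms)$, and $e$ is the average of $\nabla F_j(y)-\nabla F_j(x)$ over the queries. Smoothness gives

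$$\frac{\mathbb E_tf(\bar x^{t+1})-f(x)}\gamma\le-\|g\|^2-\langle g,\mathbb E_te\rangle+C\gamma L\Big(\|g\|^2+\frac\nu{Ms}+\mathbb E_t\|e\|^2\Big).\tag{11}$$

We have $\mathbb E_t\|e\|^2\le L^2Q$ and $|\langle g,\mathbb E_te\rangle|\le\|g\|^2/4+L^2Q$. Insert (9), take $c_0$ small, and sum over $t<T$. Theorem 1 gives $\mathbb E\mathcal D\le C\zeta^2\rho_T$, which proves (3).

### D.2 LIPSCHITZ HESSIANS

Let $H_i=\nabla^2f_i(x)$ and $H=\nabla^2f(x)$. A worker is drawn independently of its starting model $z$, so

$$\mathbb E_te=\operatorname{av}\big[\nabla F_j(y)-\nabla F_j(z)\big]+\operatorname{av}\big[\nabla f_i(z)-g_i\big].$$

The second bracket equals $H_i(z-x)$ up to an error of norm at most $\min\{2L\|z-x\|,L_2\|z-x\|^2\}$. In cluster round $\tau$, the vector $\mathbb E_t(z-x)$ equals $-\alpha(\tau/\omega)g_i$, up to $\alpha L$ times the expected mean of $\|y-x\|$ in that cluster. Therefore

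$$\mathbb E_te=-\alpha\frac{\omega-1}{2\omega}(Hg+J)+e',\qquad J=\frac1M\sum_i(H_i-H)(g_i-g),$$

where

$$\|e'\|^2\le C\big(L^2Q_w+\alpha^2L^4Q+\min\{L^2Q_c,L_2^2Q_c^2\}\big).$$

Use the first entry of the minimum if $\|g\|^2\ge\nu$, and the second otherwise. By (9) and (10),

$$\|e'\|^2\le C\big(c_0^2\|g\|^2+\Phi_w+\alpha^4(L^4\nu+L_2^2\nu^2)\big).\tag{12}$$

By (8),

$$\langle g,J\rangle=\frac1{2M^2}\sum_{i,i'}\big\langle(H_i-H_{i'})g,\ g_i-g_{i'}\big\rangle.$$

Condition on the $\sigma$-field $\mathcal G$ of the pair $(i,i')$. The vectors $\nabla^2F_j(x)g$ and $\nabla F_j(x)-g$ are $\mathcal G$-measurable, with norms at most $L\|g\|$ and $\zeta$. By Cauchy–Schwarz and Lemma 3, the conditional mean of the summand has absolute value at most $\Lambda L\zeta\|g\|$. Hence

$$\alpha|\mathbb E\langle g,J\rangle|\le\tfrac18\mathbb E\|g\|^2+C\alpha^2L^2\zeta^2\rho_T^2.\tag{13}$$

The clusters are independent under $\mathbb E_t$, so $\mathbb E_t\|e\|^2\le\|\mathbb E_te\|^2+L^2Q/M$. With $\|J\|^2\le4L^2\mathcal D$ and (9), this gives

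$$\mathbb E_t\|e\|^2\le C\Big(c_0^2\|g\|^2+\alpha^2L^2\mathcal D+\|e'\|^2+\frac\nu{Ms}+\Phi_w\Big).\tag{14}$$

Insert (12)–(14) into (11), using $\alpha|\langle g,Hg\rangle|\le c_0\|g\|^2$ and $|\langle g,e'\rangle|\le\|g\|^2/8+2\|e'\|^2$. The remaining divergence term satisfies

$$\gamma L\,\alpha^2L^2\,\mathbb E\mathcal D\le C\alpha^2L^2\zeta^2(\rho_T^2+\gamma^2L^2).$$

Summing over $t<T$ proves (4). ☐

## E PROOFS OF THEOREMS 3 AND 4

For $B\subseteq[m]$, let $\theta_j^B=\mathbf 1[j\in B]-|B|/m$. Let $\bar\theta_i$ be its mean over $\mathcal V_i$, and define the *imbalance* $b(B)=\frac1M\sum_i|\bar\theta_i|$. Note that $\sum_i\bar\theta_i=0$, and that either $b=0$ or $b\ge m^{-2}$.

**Lemma 4** (Realization). *Allow the clusters to have different sampling sizes $k_i\le N$. Let the learning rates be non-resonant and satisfy (2), let $t_0\ge1$, and let $B$ be any set-valued function of $\mathcal H_{t_0}$. There are instances A and B with the regularity and dimension stated in Theorem 3 and with the following property.*

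*Condition on the grouping and the first $t_0$ rounds, and let $t$ satisfy (5). Then the squared divergence at $\bar x^t$ is at least $c\zeta^2b^2$. The conditional mean of $\|\nabla f(\bar x^t)\|^2$ is at least $c\alpha^2L^2\zeta^2b^2$ on A, and at least $c\alpha^2L^2\zeta^2b^4$ on B.*

We first normalize. We will construct losses whose smoothness, divergence, initial gap and, for B, Hessian Lipschitz constant are bounded by an absolute constant $C_0$. We will assume $\eta I,\alpha,\gamma\le c_1$ for a small absolute $c_1$.

The general case follows by using the losses $\frac{\zeta^2}{C_1L}F_j(Lx/\zeta)$ with $C_1=\max\{C_0,1/c_1\}$. This has the effect of running the normalized instance with step $\eta L/C_1$.

The model is $x=(z,u,w,v)$ and starts at zero. It has a scalar clock $z$, marks $u_{r,j}$, records $w_{r,j,j'}$, and a vector $v$, where $r<t_0$ and $j,j'\in[m]$. By a volume argument, dimension $O(m)$ for $v$ suffices to choose unit vectors $e_B$, one for each $B\subseteq[m]$, at mutual distance at least $1/2$. We set $F_j(x)=P_j(x)+T_j(v)$ and $\Pi=m(t_0+1)/\vartheta$.

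### E.1 RECORDING THE HISTORY

Fix a smooth nondecreasing $\chi$ that is the identity on $[-1,1]$ and is constant on each side outside $[-2,2]$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is $0$ below $1/4$ and $1$ above $3/4$. Both act coordinatewise.

Let $\kappa_0=1/(t_0+1)$. For $r\le t_0$, choose a smooth gate $\Gamma_r:\mathbb R\to[0,1]$. It equals $1$ when $z/\kappa_0$ is within $\vartheta/4$ of an elapsed time of round $r$, and $0$ when $z/\kappa_0$ is at least $\vartheta/2$ from all of them. By mollification, its first three derivatives can be bounded by $\Pi^{C}$. Define

$$\begin{aligned}P_j={}&-\kappa_0\chi(z)-\kappa_1\sum_{r<t_0}\Gamma_r(z)\chi(u_{r,j})\\&-\kappa_2\sum_{r<t_0}\sum_{j'}\Gamma_r(z)\,\psi\Big(\frac{mu_{r,j'}}{\vartheta\kappa_1}\Big)\chi(w_{r,j,j'})\\&-\kappa_3\Gamma_{t_0}(z)\Big\langle\Xi\Big(\psi\Big(\frac{mw}{\vartheta\kappa_2}\Big)\Big),\chi(v)\Big\rangle.\end{aligned}$$

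Here $\Xi$ is the multilinear extension of a map from binary patterns to the unit ball, specified below. On the unit cube, its partial derivatives of order at most three have norm at most $8$.

The dimension is polynomial in $\Pi$. We can therefore choose $\kappa_1,\kappa_2,\kappa_3$, in this order, as fixed negative powers of $\Pi$, so that each of their terms and its first three derivatives have norm at most one everywhere.

We claim that every factor $\Gamma_r$ and $\psi$ is locally constant at every query, and that $\Gamma_r$ is the indicator of round $r$. This follows by induction over the queries, from two observations.

* While the claim holds, $\partial_zF_j=-\kappa_0\chi'(z)$. So $z/\kappa_0$ is the elapsed time until some query has $z>1$. From that round on, all queries have $z\ge3/4$, which is outside the support of every gate.
* While the claim holds, marks and records receive only nonnegative increments, only in their own round, and stay below $1$. Both averaging steps together divide an increment by at most $m$. So each mark is zero or at least $\vartheta\kappa_1/m$, and each record is zero or at least $\vartheta\kappa_2/m$.

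Consequently, in round $r<t_0$, worker $j$ increases $u_{r,j}$. It increases $w_{r,j,j'}$ exactly when it sees $u_{r,j'}>0$.

View the positive records of round $r$ as edges, with loops allowed. Edges stay within cohorts. Within a cohort, every worker drawn in the last cluster round is joined to every worker drawn earlier. Since $\omega\ge2$, the components of this graph are exactly the cohorts.

The pattern of positive records thus determines $\mathcal H_{t_0}$. Let $\Xi$ send each attainable pattern to the corresponding $e_B$, and every other pattern to zero. Then $\nabla_vP_j=-\kappa_3e_B$ in round $t_0$ as long as $\|v\|\le1$, and $\nabla_vP_j=0$ in every other round.

### E.2 REACHING THE WELL

Choose a function $A$ with $A(0)=0$, with $A'(r)=-r$ on $[0,\frac14]$, and with $A'\le-\frac14$ on $[\frac14,\frac12]$. For $y\ge-\frac12$ and a small absolute $\kappa>0$, specify:

| Instance | $A'(1+y)$ | $p(y)$ |
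|---|---|---|
| A | $y+y_+$ | $\kappa y$ |
| B | $y$ | $\kappa(y-y^2/2)$ |

Apart from the kink in instance A, take $A'$ to be smooth. Let $\beta$ be a smooth cutoff equal to $1$ on $[0,\frac1{10}]$ and $0$ on $[\frac15,\infty)$. Set

$$T_j(v)=A(\|v\|)+\sum_{B'\subseteq[m]}\theta_j^{B'}\beta(\|v-e_{B'}\|)\,p(\langle e_{B'},v\rangle-1).$$

The bumps have disjoint supports and cancel when averaged over $j$. The losses therefore have the required regularity with an absolute $C_0$. Choose $\kappa$ so that the derivative of $\beta(|y|)p(y)$ is at most $1/200$ in absolute value.

Before round $t_0$ we have $v=0$. The ray through $e_B$ meets no other bump, and all $v$-gradients on it are parallel to $e_B$. Write $v=(1+y)e_B$ and $\theta_j=\theta_j^B$. The scalar gradient is

$$g_j(y)=A'(1+y)+\theta_j\big(\beta(|y|)p(y)\big)',$$

with an additional $-\kappa_3$ in round $t_0$.

These functions have an absolute Lipschitz constant. By induction, all queries in a round started at $y$ lie within $2(\alpha+\eta I)\max_j|g_j(y)|$ of $y$. For small $c_1$, this has three consequences for every sampling outcome.

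1. After round $t_0$, we have $\gamma\kappa_3/2\le1+y\le2\gamma\kappa_3$.
2. In later rounds, if $|y|\ge1/50$, the master moves toward $y=0$ by between $\frac12$ and $\frac32$ times $\gamma|A'(1+y)|$. Indeed, the bump contributes at most $|A'|/4$ there. In particular, $1+y$ grows by a factor of at least $1+\gamma/100$ while $y\le-1/50$.
3. If $|y|\le1/25$, the master moves by $O(\gamma)$.

After $C\gamma^{-1}\log\Pi$ further rounds, the master therefore stays in $|y|\le1/25$, and all queries stay in $|y|\le1/10$. In this region,

$$g_j(y)=y+y_++\kappa\theta_j\ \ \text{on A},\qquad g_j(y)=(1-\kappa\theta_j)y+\kappa\theta_j\ \ \text{on B}.\tag{15}$$

Here $\nabla_v(f_i-f)=\bar\theta_i\,p'(y)e_B$, so the squared divergence is at least $\kappa^2b^2/4$. Also $\|\nabla f\|\ge|y|$.

### E.3 BOUNDING THE DRIFT

Extend (15) to all real $y$. Let $\Psi(y)$ be the expected output of one round started at $y$.

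Each $g_j$ is convex, with slopes in $[\frac12,2]$. A worker step is therefore concave and increasing. Composing such maps and averaging them preserves concavity, as does replacing a map $P$ by $(1-a)\,\mathrm{id}+aP$ with $a>0$. Track the slopes through the three levels, using $1-nu\le(1-u)^n\le1-0.9nu$ for small $nu$. All intermediate maps are increasing, and $\Psi$ is concave with slopes in $[1-2\gamma,1-\gamma/4]$.

We claim that

$$\Psi(0)\le-\gamma\mu,\qquad \mu=\begin{cases}\kappa\alpha b/16&\text{on A},\\ \kappa^2\alpha b^2/32&\text{on B}.\end{cases}\tag{16}$$

*Instance A.* Let $\operatorname{av}$ be the expected average over the queries of a round started at zero, with weight $1/M$ for each cluster. Since $\operatorname{av}\theta_j=0$, we have $\Psi(0)=-\gamma\operatorname{av}(y+y_+)$.

Let $\hat y$ be the queries obtained from the same samples when $g_j$ is replaced by $\kappa\theta_j$. Summing the updates gives

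$$\operatorname{av}|y-\hat y|\le2(\alpha+\eta I)\operatorname{av}|y|,$$

and hence $\operatorname{av}|y-\hat y|\le\frac18\operatorname{av}|\hat y|$ for small $c_1$.

At step $(\tau,h)$ of cluster $i$, we have $\mathbb E\hat y=-\kappa(\eta\eta_cI\tau+\eta h)\bar\theta_i$. Thus $\operatorname{av}\hat y=0$ and $\operatorname{av}|\hat y|\ge\kappa\alpha b/4$. Since $y+y_+$ is 2-Lipschitz,

$$\operatorname{av}(y+y_+)\ge\tfrac12\operatorname{av}|\hat y|-\tfrac14\operatorname{av}|\hat y|\ge\kappa\alpha b/16.$$

*Instance B.* Put $\lambda_j=1-\kappa\theta_j$. A worker started at $y$ has displacement $-q_jg_j(y)$, where $q_j=\eta\sum_{h<I}(1-\eta\lambda_j)^h$.

The labels lie in a two-point set $\{\theta^-,\theta^+\}$ with $\theta^-\le0\le\theta^+=\theta^-+1$. The corresponding values of $q_j$ satisfy $q^+\ge q^-\ge\eta I/2$. Any function of the label is affine, so we can write

$$q_j\lambda_j=a_0-a_1\theta_j,\qquad q_j\theta_j=b_0+b_1\theta_j.$$

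From $q_j\lambda_j=1-(1-\eta\lambda_j)^I$ we get $a_1\ge\kappa\eta I/2$. Also $b_1=\theta^+q^+-\theta^-q^-\in[q^-,q^+]$ and $b_0=\theta^+(q^+-b_1)\ge0$. Independence of the cluster rounds gives

$$\Psi(0)=-\frac{\eta_g\eta_c\kappa}M\sum_iV(\bar\theta_i)(b_0+b_1\bar\theta_i),\qquad V(\theta)=\sum_{\tau<\omega}(1-\eta_ca_0+\eta_ca_1\theta)^\tau.$$

On $[\theta^-,\theta^+]$ we have $V>0$ and $V'\ge\eta_ca_1\omega^2/8$. Since $\sum_i\bar\theta_i=0$,

$$\frac1M\sum_iV(\bar\theta_i)\bar\theta_i=\frac1M\sum_i\big(V(\bar\theta_i)-V(0)\big)\bar\theta_i\ge\frac{\eta_ca_1\omega^2}8\,b^2.$$

This proves (16).

The lower slope bound and (16) give $\Psi(-\mu/2)\le-\mu/2$. Once the master is in the well, Jensen's inequality gives $\mathbb Ey^{t+1}\le\Psi(\mathbb Ey^t)$. Hence

$$(\mathbb Ey^{t+1}+\mu/2)_+\le(1-\gamma/4)(\mathbb Ey^t+\mu/2)_+.$$

If $b=0$ there is nothing to prove. Otherwise $\mu\ge\Pi^{-C}$, so $\mathbb Ey^t\le-\mu/4$ after another $C\gamma^{-1}\log\Pi$ rounds and at all later times. Then $\mathbb E\|\nabla f(\bar x^t)\|^2\ge\mu^2/16$. Rescaling proves Lemma 4. ☐

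### E.4 CHOOSING THE SET $B$

By Lemma 4 and Jensen's inequality, the lower bounds follow from any rule $B(\mathcal H_{t_0})$ with $\mathbb Eb\ge c\phi_{t_0}$.

*Theorem 3 with $M=2$.* The anonymous history determines the 2-blocks and their sides. Let $B$ be the larger side of a largest block $K$. This set lies in one cluster, so $b=|B|/(2N)\ge|K|/(4N)$. Apply Lemma 2 with $a=2$.

*Theorem 3 with $M\ge3$.* The anonymous history determines the 1-blocks of all clusters. Toss a fair coin in advance for every subset of $[m]$, and let $B$ be the union of the 1-blocks whose coins show heads.

Let $K$ be a largest 1-block in $\mathcal V_i$. Flipping its coin changes $\bar\theta_i$ by $|K|(1/N-1/m)\ge|K|/(2N)$. The mean of $|\bar\theta_i|$ over the coins is therefore at least $|K|/(4N)$. Lemma 2 with $a=1$ gives $\mathbb Eb\ge c\phi_{t_0}$ on average over the coins, and hence for some fixed outcome of them. ☐

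*Theorem 4.* Let $B$ be the union of the cohorts with exactly $s=k_2\omega$ members. Then $B\subseteq\mathcal V_2$ and $b=|B|/(2N)$. A cohort of cluster 2 has no repeated draw with probability at least $1-s^2/(2N)\ge1/2$. By symmetry and independence of the rounds,

$$\frac{\mathbb E|B|}N\ge1-\Big(1-\frac s{2N}\Big)^{t_0}\ge c\phi_{t_0}.$$

For the upper bound, condition on the data and on the lists *with* their cluster labels. This determines $\bar x^t$, and the undrawn workers fill the remaining places uniformly. At most $2N\phi_t$ workers have been drawn. The computation leading to (7) then gives $D_t\le C\zeta^2(1/N+\phi_t^2)$. ☐
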